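\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Trace}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\eps}{\varepsilon}

\title{The optimal complexity of residual neural networks\\ and Monte Carlo methods for Kolmogorov PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
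Residual neural networks (ResNets) are known to approximate solutions of Kolmogorov partial differential equations (PDEs) with constant diffusion and nonlinear drift at a cost which is polynomial in the dimension $d$ and the inverse accuracy $\eps^{-1}$. We determine the polynomial. For Lipschitz data and diffusion matrices of bounded norm, the factor by which a ResNet for the solution must be larger than networks for the data is $\sqrt d\,\eps^{-2}$, up to logarithms, in the worst case over continuous activation functions. This follows from a result about the PDE itself: $\sqrt d\,\eps^{-2}$ evaluations of the data suffice to compute one value of the solution, and, up to logarithms, every adaptive randomized algorithm needs that many. Thus the cost of time stepping and the cost of averaging necessarily multiply. The lower bounds are unconditional, hold down to exponentially small $\eps$, and remain true if any prescribed number of derivatives of the data is bounded by one.
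\end{abstract}

\tableofcontents

\section*{Notation}
\addcontentsline{toc}{section}{Notation}

\begin{notation}[Norms]
We write $\|\cdot\|$ for Euclidean and Hilbert norms and $\|\cdot\|_\infty$ for the maximum norm. The map $\clip_R$ replaces each coordinate of a vector by the nearest point of $[-R,R]$. The orthogonal projection onto a subspace $E$ is $P_E$.
\end{notation}

\begin{notation}[Derivatives]
For a scalar or vector valued function $f$ we put $\|D^jf(x)\|=\sup_{\|e\|=1}\|\partial_e^jf(x)\|$ and $\|D^jf\|=\sup_x\|D^jf(x)\|$.
\end{notation}

\begin{notation}[Cutoff functions]
We fix a smooth radial function $\varrho(z)=\varrho_0(\|z\|^2)$ with values in $[0,1]$ which equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. The numbers $\|D^j\varrho\|$ are bounded independently of the dimension. We also fix a smooth $\zeta\colon\R\to[0,1]$ which equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and a smooth $\beta\ge0$ with support in $(0,\frac12)$ and integral $1$.
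\end{notation}

\begin{notation}[Constants]
The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on the smoothness order $r$.
\end{notation}

\section{Introduction}

The residual neural networks (ResNets) of He et al.\ \cite{He} update their state in the way a time stepping scheme does, which makes them natural candidates for approximating evolution equations. Building on Jentzen et al.\ \cite{JSW}, Baggenstos and Salimova \cite{BS} proved that ResNets overcome the curse of dimensionality for the Kolmogorov partial differential equation (PDE)
\begin{equation}\label{pde}
\partial_tu=\langle f_1,\nabla_xu\rangle+\Tr(A\operatorname{Hess}_xu),\qquad u(0,\cdot)=f_0,
\end{equation}
on $\R^d$. Given feedforward neural networks (FNNs) for $f_0$ and $f_1$, they construct a ResNet with error $\eps$ which is larger by a factor polynomial in $d$ and $\eps^{-1}$. Their bound is the same for all continuous activation functions and involves no lower bound on the eigenvalues of $A$. They propose finding the optimal complexity bounds as a further problem. In Theorem~\ref{main} below we solve this problem, up to logarithms, for Lipschitz data and diffusion matrices of bounded norm: the optimal factor is
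\[
\sqrt d\;\eps^{-2}.
\]
We also show that this is the number of evaluations of $(f_0,f_1)$ which an optimal randomized algorithm needs in order to compute a single value $u(1,x)$. The lower bound holds for data with any prescribed number of bounded derivatives. It applies to every method which accesses the data through point values, including higher order schemes, extrapolation, quasi-Monte Carlo rules, and the training of neural networks.

Polynomial upper bounds for network approximations of PDEs are numerous, see, e.g., \cite{GHJW,JSW} for FNNs and \cite{BS,MS} for ResNets. Lower bounds are known for restricted architectures, see, e.g., \cite{GIJK}. The complexity of integration and of parabolic problems has been studied mainly in a fixed dimension \cite{Bakh,CDMR,PR}. For Langevin dynamics there are dimension dependent lower bounds for the pathwise error \cite{CLW} and for particular samplers \cite{CCLZ}. Bounds of that type do not carry over to the PDE, since an algorithm for an expectation need not simulate any path accurately (cf.\ \cite{SN}). We are not aware of an earlier lower bound for \eqref{pde} in which a power of $d$ multiplies the Monte Carlo cost $\eps^{-2}$.

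Our upper bound combines known tools: randomized time stepping \cite{JN,KW,SL}, multilevel Monte Carlo \cite{Giles,Hein}, and the accumulator ResNets of \cite{MS}. In effect it averages over $\eps^{-2}$ paths with $\sqrt d$ steps each. The contribution of this article lies in the lower bounds. Showing that each factor is necessary would only give their sum, because an algorithm might share work between paths. To obtain the product we proceed in two stages.

First we construct a random equation whose diffusion draws a point $Y$ and then computes a hidden vector $H(Y)$ by averaging a noisy drift along a Brownian path. The initial condition vanishes unless its argument contains a good approximation of this vector. Where it does not vanish, it gives a weakly biased signal. A trace inequality, whose proof extends an argument of Vyb\'iral \cite{Vy}, shows that $q$ adaptive evaluations can find $H$ near only about $q/\sqrt d$ points. About $\eps^{-2}$ such points are needed to detect the bias.

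Then we store many independent copies of this equation in an activation function. We do so in such a way that learning one value of the data costs every network, up to a constant, as many neurons as the data networks have parameters. The activation function thus plays the role of an oracle in the sense of \cite{BGS}. Specially designed activation functions were used in \cite{MP} to make networks small, whereas here they force networks to be large. This stage uses Shamir's secret sharing \cite{Sh}, sign pattern counting \cite{GJ,Wa}, and a moment argument in the style of \cite{IK}.

Sections~\ref{sFNN} and~\ref{sRes} contain the facts on FNNs and ResNets that we need. In Section~\ref{sMC} we state Theorem~\ref{main} and prove the estimates for algorithms. Section~\ref{sNet} treats ResNets and completes the proof. Section~\ref{sConc} discusses the scope of the result.

\section{Feedforward neural networks (FNNs)}\label{sFNN}

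We use the networks of \cite{BS,JSW}, but measure size by the number of non-zero parameters, so that padding a matrix with zeros is free.

\begin{definition}[FNNs]
An FNN is a tuple $\theta=((W_1,B_1),\dots,(W_L,B_L))$ of matrices and vectors of compatible sizes, and $\mathcal P(\theta)$ is the number of its non-zero entries. For $a\in C(\R,\R)$, acting coordinatewise, its realization is $(\mathcal R_a\theta)(x_0)=W_Lx_{L-1}+B_L$, where $x_i=a(W_ix_{i-1}+B_i)$ for $0<i<L$.
\end{definition}

\begin{definition}[Tabular activation functions]
We call $a$ tabular if $a(t)=\clip_1(t)+\tau(|t|)$, where $\tau\colon[0,\infty)\to\R$ is continuous, compactly supported, zero on $[0,2]$, integer valued at integers, and affine between consecutive integers. It has size at most $D\in\N$ if $|a|\le D$ and $\tau=0$ on $[D,\infty)$. A table is a list $(\tau_0,\dots,\tau_l)$ of integers, and $a$ contains it if $\tau(t_0+i)=\tau_i$ for some integer $t_0\ge3$ and all $i$.
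\end{definition}

Finitely many tables can be placed one after another in a tabular function. Each of the following operations then costs $O(1)$ parameters:
\begin{itemize}
\item clipping an arbitrary real number, since $\clip_R(t)=\frac R2(a(t/R)-a(-t/R))$;
\item the identity, maximum and minimum of bounded arguments, since $a(t)=\min\{t,1\}$ on $[-1,2]$;
\item reading the linear interpolant of a table at $t\in[0,l]$, since it equals $a(t_0+t)-1$.
\end{itemize}
A continuous network cannot always identify the grid cube which contains its input. We therefore use several shifted grids and take medians, a device similar to that of \cite{LSYZ}.

\begin{definition}[Shifted grids]
Let $p,m\in\N$ and $h>0$. For $i\in\{1,\dots,m\}$, grid $i$ of mesh $h$ consists of the cubes $h(z+\frac im(1,\dots,1)+[0,1)^p)$, $z\in\Z^p$. A point is safe for grid $i$ if each of its coordinates has distance at least $h/(4m)$ from $h(\Z+\frac im)$.
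\end{definition}

A coordinate can violate this condition for at most one $i$. Hence \emph{every point of $\R^p$ is safe for all but at most $p$ of the grids}.

\begin{lemma}[Addresses]\label{addr}
Let $R\ge1\ge h$. In each grid, number the cubes which meet $[-R,R]^p$ lexicographically, starting from $0$. With $m$ tables of length $O(mR/h)$ and $O(mp)$ parameters, an FNN can compute $m$ addresses from $x\in[-R,R]^p$. The $i$-th address always lies between $0$ and the largest number of a cube of grid $i$. If $x$ is safe for grid $i$, it is the number of the cube containing $x$.
\end{lemma}

\begin{proof}
Let the cubes of grid $i$ in question correspond to $z\in\{z_0,\dots,z_0+Z-1\}^p$. Read the table $k\mapsto\min\{\lfloor k/(4m)\rfloor,Z-1\}$, $0\le k\le4mZ$, at $4m(x_l/h-i/m-z_0)$. The result lies in $[0,Z-1]$ and equals $z_l-z_0$ for safe $x$. Use these $p$ results as digits in base $Z$.
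\end{proof}

\begin{lemma}[Tabulation]\label{tab}
Let $R\ge2$ and let $g\colon[-R,R]^p\to[-R,R]^{p'}$ be $R$-Lipschitz for the maximum norms. With tables whose entries and total length are at most $p'(pR)^{Cp}$, an FNN with at most $Cp'p^2$ parameters approximates every coordinate of $g$ on $[-R,R]^p$ with error at most $2$.
\end{lemma}

\begin{proof}
Take $2p+1$ grids of mesh $1/R$. For every grid and output coordinate, tabulate the integer part of the value at one point of each cube. Read these tables at the addresses of Lemma~\ref{addr}. At least $p+1$ of the $2p+1$ results have error at most $2$, and so does their median. A sorting network computes the median with $O(p^2)$ parameters.
\end{proof}

\section{Residual networks (ResNets)}\label{sRes}

\begin{definition}[ResNets, cf.\ \cite{BS}]
A ResNet is a tuple $\psi=(\Gamma_1,\theta_1,\dots,\Gamma_n,\theta_n)$ of matrices and FNNs of compatible sizes, and $\mathscr P(\psi)$ is the number of its non-zero entries. Its realization is $(\mathscr R_a\psi)(x_0)=x_n$, where $x_i=\Gamma_ix_{i-1}+(\mathcal R_a\theta_i)(x_{i-1})$.
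\end{definition}

\begin{definition}[Euler sums]
Let $\Phi_0\colon\R^d\to\R$ and $\Phi_1\colon\R^d\to\R^d$. An Euler term of cost $N+1$ is a function $x\mapsto\Phi_0(z_N+c_N)$, where $z_0=x$ and $z_{i+1}=z_i+N^{-1}\Phi_1(z_i+c_i)$ for given $c_0,\dots,c_N\in\R^d$. An Euler sum is a finite linear combination of Euler terms. Its cost is the sum of their costs.
\end{definition}

The next lemma is a variant of the accumulator construction in \cite{MS}.

\begin{lemma}\label{sum}
Let $a\in C(\R,\R)$ and $\Phi_i=\mathcal R_a\phi^i$ for $i=0,1$. Every Euler sum of cost $q$ is the realization of a ResNet $\psi$ with $\mathscr P(\psi)\le Cq(\mathcal P(\phi^0)+\mathcal P(\phi^1)+d)$.
\end{lemma}

\begin{proof}
Use the state $(x,z,s)\in\R^{2d+1}$, which a first shortcut sets to $(x,x,0)$. A time step is a block with identity shortcut and branch $(0,N^{-1}\Phi_1(z+c_i),0)$. A term with coefficient $b$ ends with the shortcut $(x,z,s)\mapsto(x,x,s)$ and the branch $(0,0,b\,\Phi_0(z+c_N))$. A last shortcut returns $s$. A shift of the input alters only those first layer biases whose row of weights is non-zero. Thus every block has at most $2\mathcal P(\phi^0)+2\mathcal P(\phi^1)+2d+1$ non-zero parameters.
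\end{proof}

For the lower bound we replace ResNets with arbitrary real weights by a finite set of programs which does not depend on the activation function. A \emph{program of length $P$} is a real coefficient vector $\mathbf c$ for the recursion
\begin{equation}\label{prog}
z_i=c_{i,-1}+c_{i,0}\,j+\sum_{1\le i'<i}c_{i,i'}\,a(z_{i'}),\qquad i=1,\dots,P+1.
\end{equation}
Its input is $j\in\N$ and its output is $z_{P+1}$.

\begin{lemma}\label{net}
Let $P,J,D\ge2$ be integers. There is a set $\mathcal C$ of at most $\exp(CP^3\log(JD))$ programs of length $P$ with the following property. For every tabular $a$ of size at most $D$, every $e\in\R^d$, and every real valued ResNet $\psi$ with $\mathscr P(\psi)\le P$, there is a program in $\mathcal C$ whose output has the same sign as $(\mathscr R_a\psi)(je)$ for all $j\le J$.
\end{lemma}

\begin{proof}
At most $P$ neurons of $\psi$ have a non-zero outgoing weight. Their arguments, and the output of $\psi$, are affine in the input and in the values of earlier such neurons. Hence $j\mapsto(\mathscr R_a\psi)(je)$ is computed by a program.

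All tabular functions of size at most $D$ together have at most $CD^3$ different affine pieces. Once $j$ and an affine piece for each neuron are chosen, $z_i$ becomes a polynomial of degree at most $P+1$ in the at most $(P+2)^2$ entries of $\mathbf c$. Collect the polynomials $z_i-t$ for all these choices, all $i$, and all integers $|t|\le D$. There are at most $J(CD)^{CP}$ of them.

By Warren's theorem \cite{Wa}, in the form given in \cite{GJ}, $M\ge v$ polynomials of degree at most $\delta$ in $v$ real variables attain at most $(8\mathrm e\delta M/v)^v$ sign vectors in $\{-1,0,1\}^M$. Let $\mathcal C$ contain one program for each attained sign vector. By induction on $i$, two programs with the same sign vector use the same pieces of $a$, for every $a$ and $j$. Therefore their outputs have the same sign.
\end{proof}

\section{Monte Carlo approximations for Kolmogorov PDEs}\label{sMC}

An exponent of $d$ is meaningful only after the data have been normalized. We use Euclidean Lipschitz constants, bounded noise in every direction, and a drift of length at most $\sqrt d$ at the starting point. The last condition holds on $[0,1]^d$ for every $1$-Lipschitz drift which vanishes at the origin.

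\begin{setting}\label{set}
For $d,r\in\N$ let $\mathcal K_{d,r}$ be the set of triples $(A,f_0,f_1)$ with the following properties. The matrix $A\in\R^{d\times d}$ is symmetric and the eigenvalues of $2A$ lie in $[0,1]$. The functions $f_0\colon\R^d\to\R$ and $f_1\colon\R^d\to\R^d$ are $1$-Lipschitz. If $r\ge2$, they are also of class $C^r$ with $\|D^jf_i\|\le1$ for $1\le j\le r$. With $\Sigma=\sqrt{2A}$ and a standard Brownian motion $W$, put
\[
X^x_t=x+\int_0^tf_1(X^x_s)\,ds+\Sigma W_t,\qquad u(t,x)=\E[f_0(X_t^x)].
\]
\end{setting}

By the Feynman--Kac formula, $u$ is the unique viscosity solution of \eqref{pde} of at most polynomial growth, see \cite[Theorem 3.1]{JSW}.

An \emph{algorithm with $q$ evaluations} knows $A$ and $x$ and may use random numbers. It chooses $q$ points adaptively, receives the exact values of $f_0$ and $f_1$ at these points, and returns a real number. Its choices are arbitrary measurable functions of the information available to it.

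\begin{definition}[Evaluation complexity]
Let $\mathfrak N_r(d,\eps)$ be the least $q$ such that some algorithm with $q$ evaluations approximates $u(1,x)$ with root mean square error at most $\eps$ whenever $(A,f_0,f_1)\in\mathcal K_{d,r}$ and $\|f_1(x)\|\le\sqrt d$.
\end{definition}

\begin{definition}[ResNet complexity]\label{rc}
Let $\mathfrak R_r(d,\eps)$ be the infimum of all $\mathfrak c$ with the following property. Let $a\in C(\R,\R)$ and $(A,f_0,f_1)\in\mathcal K_{d,r}$, let $\nu$ be a compactly supported probability measure with $\int\|f_1\|^2\,d\nu\le d$, and let $\phi^0,\phi^1$ be FNNs with
\begin{equation}\label{data}
|f_0-\mathcal R_a\phi^0|+\|f_1-\mathcal R_a\phi^1\|\le\eps^2\quad\text{on }\R^d.
\end{equation}
Then there is a ResNet $\psi$ with
\[
\|u(1,\cdot)-\mathscr R_a\psi\|_{L^2(\nu)}\le\eps\qquad\text{and}\qquad\mathscr P(\psi)\le\mathfrak c\,\bigl(\mathcal P(\phi^0)+\mathcal P(\phi^1)+d\bigr).
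\]
\end{definition}

The following theorem is our main result.

\begin{theorem}\label{main}
For every $r\in\N$ there are $c,C>0$ such that for all $d\ge C$ and $\mathrm e^{-d/10}\le\eps\le c$,
\[
\frac{c\,\sqrt d\;\eps^{-2}}{\log d\,\bigl(\log\frac1\eps\bigr)^{4r+4}}\ \le\ \mathfrak N_r(d,\eps),\ \mathfrak R_r(d,\eps)\ \le\ C\sqrt d\;\eps^{-2}.
\]
The lower bounds remain true if only positive definite matrices $A$ are admitted.
\end{theorem}

We begin with the upper bound. We prove it for all $L^p$-norms and for weighted data errors of the kind used in \cite{BS}.

\begin{proposition}\label{upper}
Let $\kappa\ge1$, $p\ge2$, $R\ge\Lambda\ge1$ and $\eps\in(0,1]$. Let $f_0,f_1$ be $\kappa$-Lipschitz, let $2A$ have eigenvalues in $[0,\kappa]$ and trace at most $\Lambda^2$, and define $u$ as in Setting~\ref{set}. Let $\nu$ be a probability measure with $\int\|f_1\|^p\,d\nu\le\Lambda^p$ and $\int\|x\|^{\kappa p}\,\nu(dx)\le R^{\kappa p}$. Let $\Phi_0,\Phi_1$ be continuous with
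\[
|f_0(x)-\Phi_0(x)|+\|f_1(x)-\Phi_1(x)\|\le\eps(1+\|x\|/R)^\kappa,\qquad\|\Phi_1(x)\|\le\kappa(R+\|x\|).
\]
Then there is a random Euler sum $\mathcal U$ for $(\Phi_0,\Phi_1)$ of cost at most $C\Lambda\eps^{-2}$ such that $\|\mathcal U-u(1,\cdot)\|_{L^p(\nu\otimes\PP)}\le C\eps$. The law of its coefficients depends only on $A,\Lambda,\eps$, and $C$ depends only on $\kappa,p$.
\end{proposition}

\begin{proof}
Let $h=1/N$ and $t_i=ih$, and let the $\tau_i$ be uniform on $[t_i,t_{i+1}]$, independent of each other and of $W$. Put
\[
Z_0=x,\qquad Z_{i+1}=Z_i+hf_1(Z_i+\Sigma W_{\tau_i}),\qquad Z(t)=X_t^x-\Sigma W_t.
\]
Write $\|\cdot\|_p$ for the norm of $L^p(\PP)$ and $\Lambda_x=\Lambda+\|f_1(x)\|$. Gronwall's inequality gives $\|f_1(X^x_t)\|_p\le C\Lambda_x$ and $\|X^x_t-X^x_s\|_p\le C\Lambda_x|t-s|^{1/2}$. We have
\[
Z(t_{i+1})=Z(t_i)+hf_1(Z(t_i)+\Sigma W_{\tau_i})+\rho_i+\rho_i',\qquad\rho_i=\int_{t_i}^{t_{i+1}}f_1(X^x_t)\,dt-hf_1(X^x_{\tau_i}),
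\]
where $\|\rho_i\|_p\le C\Lambda_xh^{3/2}$ and $\|\rho_i'\|_p\le\kappa h\|Z(\tau_i)-Z(t_i)\|_p\le C\Lambda_xh^2$. Given $W$, the $\rho_i$ are independent and centered. By Burkholder's inequality in Hilbert space, their partial sums have norm at most $C\Lambda_xh$. The discrete Gronwall inequality yields $\|Z_N-Z(1)\|_p\le C\Lambda_xh$.

Let $\tilde Z_i$ be the same scheme with $\Phi_1$ in place of $f_1$, and put $R_*=R+\|x\|+\sup_{t\le1}\|\Sigma W_t\|$. The growth bound gives $\|\tilde Z_i\|\le CR_*$. The Lipschitz continuity of $f_0$ and $f_1$ then gives
\[
|\Phi_0(\tilde Z_N+\Sigma W_1)-f_0(Z_N+\Sigma W_1)|\le C\eps(R_*/R)^\kappa.
\]
Choose $J\ge0$ with $2^{-J}\le\eps<2^{1-J}$. Let $T_j$ be the Euler term $\Phi_0(\tilde Z_N+\Sigma W_1)$ for $N=2^j\lceil\Lambda\rceil$, with the same $W$ for all $j$. We have shown that
\[
\|T_j-f_0(X_1^{\,\cdot})\|_{L^p(\nu\otimes\PP)}\le C2^{-j},\qquad0\le j\le J.
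\]
Moreover, $f_0(X_1^x)$ is a $C$-Lipschitz function of $W$ for the norm $\sup_t\|W_t\|$. Gaussian concentration therefore gives $\|f_0(X_1^x)-u(1,x)\|_p\le C$, independently of $d$.

Put $T_{-1}=0$ and $M_j=\lceil4^J2^{-3j/2}\rceil$. Let $\mathcal U$ be the sum over $0\le j\le J$ of the averages of $M_j$ independent copies of $T_j-T_{j-1}$. By the Marcinkiewicz--Zygmund inequality, its error is at most $C2^{-J}+C\sum_j2^{-j}M_j^{-1/2}\le C\eps$. Its cost is at most $C\Lambda\sum_j2^jM_j\le C\Lambda\eps^{-2}$.
\end{proof}

The lower bound rests on the following inequality. It limits what $q$ exact observations of ``signal plus noise'' reveal about a Gaussian signal, however close to each other the observation points are. When all $\varphi_i$ coincide, the argument reduces to that of Vyb\'iral's variant of the Schur product theorem \cite{Vy}.

\begin{lemma}\label{trace}
Let $\varphi_1,\dots,\varphi_q$ be vectors in a real Hilbert space $\mathcal H$, let $\eta_1,\dots,\eta_q$ be unit vectors in a real Hilbert space $\mathcal H'$, and let $\alpha>0$. Let $E$ be the span of the vectors
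\[
h_i=\varphi_i\oplus\alpha(\varphi_i\otimes\eta_i\otimes\eta_i)\in\mathcal H\oplus(\mathcal H\otimes\mathcal H'\otimes\mathcal H'),
\]
and let $\Pi$ be the projection onto the first summand. Then $\Tr(\Pi P_E)\le q/\alpha^2$.
\end{lemma}

\begin{proof}
Let $b_j=\sum_ic_{ji}h_i$ be an orthonormal basis of $E$. Put $t=\Tr(\Pi P_E)=\sum_j\|\Pi b_j\|^2$ and $p_i=\sum_jc_{ji}\Pi b_j\in\mathcal H$. Then $\sum_i\langle p_i,\varphi_i\rangle=t$. The tensor $\sum_ip_i\otimes h_i=\sum_j\Pi b_j\otimes b_j$ has squared norm $t$. Looking at its second component, we obtain
\[
\Bigl\|\sum_ip_i\otimes\varphi_i\otimes\eta_i\otimes\eta_i\Bigr\|^2\le t/\alpha^2.
\]
The left side is the squared Hilbert--Schmidt norm of the operator $T=\sum_i(p_i\otimes\eta_i)(\varphi_i\otimes\eta_i)^*$ on $\mathcal H\otimes\mathcal H'$. This operator has trace $t$ and rank at most $q$. Hence $t^2\le q\|T\|_{\mathrm{HS}}^2\le qt/\alpha^2$.
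\end{proof}

Given $\eps$, we say that a number $z$ \emph{fails} for a number $U$ if $|U|\ge5\eps$ and $zU\le0$. In that case $|z-U|\ge5\eps$. We state the next result in dimension $d-1$, keeping one coordinate for Section~\ref{sNet}.

\begin{proposition}\label{lower}
For every $r\in\N$ there are $c,C>0$ such that the following holds for $d\ge C$ and $\mathrm e^{-d/10}\le\eps\le c$. There are a matrix $A$, with $2A$ an orthogonal projection of $\R^{d-1}$, and random smooth data $f=(f_0,f_1)$ on $\R^{d-1}$ such that
\begin{equation}\label{reg}
\|D^jf_i\|\le\tfrac12\ \ (1\le j\le r),\qquad\|f_i\|\le d,\qquad f=f\circ\clip_d,\qquad\|f_1(0)\|\le\sqrt d,
\end{equation}
and the output of every algorithm with
\begin{equation}\label{q}
q=\Bigl\lfloor c\sqrt d\,\eps^{-2}(\log d)^{-1}(\log\tfrac1\eps)^{-4r-4}\Bigr\rfloor\ge1
\end{equation}
evaluations fails for $u(1,0)$ with probability at least $\frac13$.
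\end{proposition}

\begin{proof}
The proof has five steps.
\begin{enumerate}[label=\roman*)]
\item We define data which depend on a hidden sign $\vartheta$.
\item We bound their derivatives.
\item We show that $u(1,0)$ has the sign $\vartheta$ and is not small.
\item We show that an algorithm finds non-zero values of $f_0$ only in a few small regions.
\item We show that these regions do not reveal $\vartheta$.
\end{enumerate}

\textbf{Step i).} Let $n=\lfloor(d-2)/3\rfloor$. We use coordinates $x=(s,w,y,v)\in\R\times\R^n\times\R^n\times\R^n$. The remaining coordinates have no drift and do not enter the data. Let $2A$ be the projection onto the coordinates $w$. For a large constant $B$, to be fixed in terms of $r$, put
\[
\lambda=\sqrt{\log n},\qquad\ell=\lambda n^{1/4},\qquad\alpha=\frac{n^{1/4}}{B\lambda},\qquad\text{so that}\qquad\frac{\lambda^2\alpha}{\ell}=\frac{\alpha\ell}{\sqrt n}=\frac1B.
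\]
We take $d$ large in terms of $B$. In particular $1\le\alpha\le\ell\le\sqrt n$ and $2B\sqrt n\le n$.

Let $H\colon\R^n\to\R^n$ and $G\colon\R^{2n}\to\R^n$ be independent smooth centered Gaussian fields. Their coordinates are independent, each with covariance $n^{-1}\exp(-\|z-z'\|^2/\ell^2)$. Put $F(w,y)=H(y)+\alpha G(w,y)$ and $\omega(x)=\varrho\bigl((s,w,y)/(B\sqrt n)\bigr)$. The drift is
\begin{equation}\label{drift}
f_1(x)=\omega(x)\Bigl(\sqrt n,\ 0,\ B^{-2}\beta\bigl(\tfrac s{\sqrt n}\bigr)w,\ \lambda\beta\bigl(\tfrac s{\sqrt n}-\tfrac12\bigr)F(w,y)\Bigr).
\end{equation}
To see what it does, omit the factor $\omega$ and start at $0$. Then $s=\sqrt n\,t$ is a clock and $w=W_t$ is a Brownian motion in $\R^n$. From time $\frac12$ on, $y$ rests at
\[
Y=B^{-2}\int_0^1\beta(t)W_t\,dt\sim\mathcal N(0,\varsigma^2\mathrm I_n),
\]
where $\varsigma>0$ depends only on $B$. The final value of $v/\lambda$ is
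\begin{equation}\label{V}
V=H(Y)+\alpha\int_0^1\beta(t-\tfrac12)G(W_t,Y)\,dt.
\end{equation}

Let $k$ be an integer with $13\le k\le n$, to be chosen in Step v), and put
\[
M=\lfloor n/k\rfloor,\qquad\gamma=\varsigma/k,\qquad\mu=80\cdot2^{-k/2}\le1.
\]
Split the first $Mk$ coordinates of $y$ into blocks $y_1,\dots,y_M\in\R^k$. For $\sigma\in\{-1,1\}^k$ let $g_\sigma(z)=\prod_{i\le k}\zeta(\sigma_iz_i/\gamma)$. These functions have disjoint supports. Independently of $(H,G)$, let $\vartheta$ be a uniform random sign and, given $\vartheta$, let the $\xi_{l,\sigma}$ be independent with law $\mathcal N(\vartheta\mu/\sqrt M,1)$. Define
\begin{gather*}
\chi(y)=M^{-1/2}\sum_{l\le M}\sum_\sigma\xi_{l,\sigma}\,g_\sigma(y_l),\qquad\Gamma(x)=\omega(x)\,\varrho\Bigl(\frac v{2\lambda}\Bigr)\,\zeta\Bigl(\frac{\langle v,H(y)\rangle}\lambda\Bigr),\\
f_0(x)=b\,\Gamma(x)\sin\chi(y),\qquad b=c_1k^{-2r},
\end{gather*}
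where $c_1\le\frac12$ is a small constant.

\textbf{Step ii).} For $0\le j\le r$ consider the Gaussian process $\sqrt n\,\ell^j\langle e',\partial_e^jG(z)\rangle$, indexed by $\|z\|\le n$ and unit vectors $e,e'$. The spectral measure of each coordinate of $\sqrt n\,G$ is $\mathcal N(0,2\ell^{-2}\mathrm I)$. Hence the process has variance at most $C$, and its canonical distance is at most $C$ times the Euclidean distance of the indices. The index set has covering numbers at most $(Cn/\delta)^{5n}$ at scale $\delta$. By Dudley's entropy bound, the expected supremum is at most $C\sqrt{n\log n}$. The same holds for $H$. Thus, with probability at least $0.99$,
\begin{equation}\label{E1}
\|D^jH(z)\|\le C\lambda\ell^{-j}\quad\text{and}\quad\|D^jG(z)\|\le C\lambda\ell^{-j}\qquad(\|z\|\le n,\ 0\le j\le r),
\end{equation}
where $C$ does not depend on $B$.

Assume \eqref{E1}. We have $\|D^j\omega\|\le C(B\sqrt n)^{-j}$, and $\|w\|\le2B\sqrt n$ on the support of $\omega$. By the Leibniz rule, the derivatives of orders $1,\dots,r$ of the first and third components of \eqref{drift} are at most $C/B$. Those of the fourth are at most $C\lambda^2\alpha/\ell=C/B$. Also $\|f_1\|\le C\sqrt n$ and $\|f_1(0)\|=\sqrt n$.

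For $\|v\|\le4\lambda$ and $\|y\|\le n$, the derivative of order $1\le j\le r$ of $\langle v,H(y)\rangle/\lambda$ is at most $C(\lambda\ell^{-j}+\ell^{1-j})\le C$. Hence $\|D^j\Gamma\|\le C$. Since $\E\max_\sigma\xi_{l,\sigma}^2\le Ck$, with probability at least $0.99$,
\begin{equation}\label{E2}
M^{-1}\sum_l\max_\sigma\xi_{l,\sigma}^2\le Ck.
\end{equation}
We have $\|D^jg_\sigma\|\le C(\sqrt k/\gamma)^j$. Under \eqref{E2}, the Cauchy--Schwarz inequality over the blocks gives $\|D^j\chi\|\le C\sqrt k(\sqrt k/\gamma)^j\le C\varsigma^{-j}k^{2j}$ for $1\le j\le r$. The same bound then holds for $\sin\chi$.

Finally, $f_1$ does not depend on $v$, and the cutoffs ensure $f=f\circ\clip_d$. So \eqref{E1} and \eqref{E2} imply \eqref{reg} if we choose first $B$ large and then $c_1$ small.

\textbf{Step iii).} Conditioning on $W$ in \eqref{V}, we find
\[
\E\|V-H(Y)\|^2\le C\alpha^2\int_0^1\E\,\mathrm e^{-\|W_t\|^2/\ell^2}dt=C\alpha^2\int_0^1\Bigl(1+\frac{2t}{\ell^2}\Bigr)^{-n/2}dt\le\frac{C\alpha^2\ell^2}n=\frac C{B^2}.
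\]
The variable $n\|H(Y)\|^2$ is chi-squared with $n$ degrees of freedom. Without the cutoff, the path of $(s,w,y)$ leaves the ball of radius $B\sqrt n$ with probability at most $C/B^2$.

Call $W$ good if this path stays in the ball, $\|V-H(Y)\|\le0.1$, and $0.9\le\|H(Y)\|\le1.1$. For good $W$ the cutoff has no effect and $\Gamma(X_1^0)=1$. If $B$ and $n$ are large, $W$ is good with probability at least $0.999$. From now on $B$ is fixed. Writing $\E_W$ for expectation over $W$ alone, Markov's inequality shows that, with probability at least $0.99$ over $(H,G)$,
\begin{equation}\label{E3}
\E_W\mathbf 1_{\{W\text{ is good}\}}\ge0.9.
\end{equation}

Fix $\vartheta$ and fields which satisfy \eqref{E3}. Put $\bar g(y)=M^{-1}\sum_{l,\sigma}g_\sigma(y_l)\in[0,1]$. For fixed $y$, the variable $\chi(y)$ is Gaussian with mean $\vartheta\mu\bar g(y)$ and variance at most $1$. Hence
\[
\vartheta\,\E_\xi\sin\chi(y)\ge\mathrm e^{-1/2}\sin(\mu\bar g(y))\ge\tfrac12\mu\bar g(y)\ge0.
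\]
Each coordinate of $Y$ lies in $(-\gamma/2,\gamma/2)$ with probability at most $0.4/k$, so $\E_W\bar g(Y)\ge0.6$. The process $X^0$ does not depend on $\xi$. Together with \eqref{E3}, this gives $\vartheta\,\E_\xi u(1,0)\ge b\mu/4$.

The equations for $(s,w,y)$, including the cutoff, are invariant under changing the sign of the same coordinate of $w$ and $y$. Thus each block of $y$ ends in any given open orthant with probability at most $2^{-k}$. It follows that $|\partial u(1,0)/\partial\xi_{l,\sigma}|\le bM^{-1/2}2^{-k}$. The Gaussian Poincar\'e inequality yields $\operatorname{Var}_\xi u(1,0)\le b^22^{-k}$. By Chebyshev's inequality and the choice of $\mu$, we conclude that
\begin{equation}\label{gap}
\PP\bigl(\vartheta\,u(1,0)\ge b\mu/8\bigr)\ge0.98.
\end{equation}

\textbf{Step iv).} By conditioning on its random numbers, we may assume that the algorithm is deterministic. Let $(s^i,w^i,y^i,v^i)$, $i\le q$, be its points, and put $\bar v^i=v^i/\lambda$. Call evaluation $i$ \emph{open} if
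\[
\|\bar v^i\|\le4\qquad\text{and}\qquad\langle\bar v^i,H(y^i)\rangle\ge\tfrac14.
\]
If it is not open, then $f_0$ vanishes at the point. At evaluation $i$ we disclose the vector $F(w^i,y^i)$ and the number $\langle\bar v^i,H(y^i)\rangle$. If it is open, we also disclose all $\xi_{l,\sigma}$ with $g_\sigma(y^i_l)\ne0$. This information determines the values of $f_0$ and $f_1$.

From the points $y^i$ of the open evaluations select greedily a maximal subset with mutual distances at least $\ell\sqrt k$. We call its elements centers and denote their number by $N$. We claim that
\begin{equation}\label{N}
\E\min\{N,2^k\}\le1024\,q/\alpha^2.
\end{equation}

Choose maps $\varphi\colon\R^n\to\mathcal H$ and $\eta\colon\R^n\to\mathcal H'$ into Hilbert spaces with
\[
\langle\varphi(y),\varphi(y')\rangle=\mathrm e^{-\|y-y'\|^2/\ell^2},\qquad\langle\eta(w),\eta(w')\rangle=\mathrm e^{-\|w-w'\|^2/(2\ell^2)}.
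\]
We realize the fields through an isonormal Gaussian process $\mathsf g$ on $(\mathcal H\oplus(\mathcal H\otimes\mathcal H'\otimes\mathcal H'))\otimes\R^n$, so that for $e\in\R^n$
\begin{align*}
\sqrt n\,\langle e,H(y)\rangle&=\mathsf g\bigl((\varphi(y)\oplus0)\otimes e\bigr),\\
\sqrt n\,\langle e,F(w,y)\rangle&=\mathsf g\bigl((\varphi(y)\oplus\alpha\,\varphi(y)\otimes\eta(w)\otimes\eta(w))\otimes e\bigr).
\end{align*}
Let $\Pi$ be the projection onto $\mathcal H\otimes\R^n$. Condition on $(\vartheta,\xi)$, which is independent of $\mathsf g$. The disclosures are then values of $\mathsf g$ at $q(n+1)$ vectors, each of which is determined by earlier values. Let $\mathcal E$ be their span. It is the sum of $E\otimes\R^n$, with $E$ as in Lemma~\ref{trace}, and of a space of dimension at most $q$. Therefore $\Tr(\Pi P_{\mathcal E})\le nq/\alpha^2+q\le2nq/\alpha^2$.

Apply the Gram--Schmidt procedure to these vectors in the order of disclosure, obtaining vectors $b_1,b_2,\dots$ which are orthonormal or zero. Each $b_j$ is determined by the past. If $b_j\ne0$, then $\mathsf g(b_j)$ is standard normal given the past. So $\hat g=\sum_j\mathsf g(b_j)b_j$ is a sum of martingale differences, and
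\begin{equation}\label{ghat}
\E\|\Pi\hat g\|^2=\E\sum_j\|\Pi b_j\|^2=\E\Tr(\Pi P_{\mathcal E})\le2nq/\alpha^2.
\end{equation}
Moreover, $\langle\hat g,h\rangle=\mathsf g(h)$ for all $h\in\mathcal E$. Every open evaluation thus satisfies
\[
\langle\Pi\hat g,\varphi(y^i)\otimes\bar v^i\rangle\ge\sqrt n/4.
\]
Sum this over $N'=\min\{N,2^k\}$ centers. By their separation, the sum of the vectors $\varphi(y^i)\otimes\bar v^i$ has squared norm at most $16(N'+N'^2\mathrm e^{-k})\le32N'$. The Cauchy--Schwarz inequality gives $N'\le512\|\Pi\hat g\|^2/n$, and \eqref{ghat} proves \eqref{N}.

\textbf{Step v).} The point $y$ of an open evaluation lies within distance $\ell\sqrt k$ of a center $y^*$. If $\|y_l-y^*_l\|\le\gamma/4$ and $g_\sigma(y_l)\ne0$, then $\sigma$ is the sign vector of $y^*_l$. There are at most $16k\ell^2/\gamma^2$ other blocks, and each discloses at most one coefficient. Hence the number of distinct coefficients disclosed is at most
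\[
NM+16\,qk\ell^2/\gamma^2.
\]
Put $L=10^{-4}M/\mu^2$, which is a constant multiple of $2^kM$. Recall that $M\ge n/(2k)$, $\ell^2=\sqrt n\log n$ and $\alpha^2=\sqrt n/(B^2\log n)$. By \eqref{N} and Markov's inequality, there is $c_2>0$ such that at most $L$ coefficients are disclosed with probability at least $0.99$, provided that
\begin{equation}\label{qk}
q\le\frac{c_2\,2^k\sqrt n}{k^4\log n}.
\end{equation}

Let $\hat\vartheta=1$ if the output is positive, and $\hat\vartheta=-1$ otherwise. Consider the modified algorithm which stops before more than $L$ coefficients are disclosed. The fields are independent of $\vartheta$. Given the fields and $\vartheta$, the newly disclosed coefficients are independent with law $\mathcal N(\vartheta\mu/\sqrt M,1)$. The best test based on at most $L$ such variables is correct with probability at most $\frac12+\mu\sqrt{L/M}=0.51$. So the original algorithm satisfies $\PP(\hat\vartheta\ne\vartheta)\ge0.48$.

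Now let $k$ be the largest integer with $b\mu/8=10c_1k^{-2r}2^{-k/2}\ge5\eps$. For $\eps$ in the stated range we have $13\le k\le2\log_2\frac1\eps\le n$ and $2^k\ge c\,\eps^{-2}k^{-4r}$. Hence \eqref{qk} holds for the $q$ in \eqref{q} if $c$ is small, and $q\ge1$ if $d$ is large. With probability at least $0.48-0.02-0.02\ge\frac13$, the guess is wrong, the event in \eqref{gap} occurs, and \eqref{E1} and \eqref{E2} hold. The output then fails. The required random data are obtained by conditioning on \eqref{E1} and \eqref{E2}.
\end{proof}

\section{ResNet approximations for Kolmogorov PDEs}\label{sNet}

Proposition~\ref{lower} does not directly restrict a ResNet. Its weights are arbitrary real numbers which may depend on the equation, and it need not use the data networks as subroutines. The next result shows that, for a suitable activation function, neither freedom helps.

\begin{proposition}\label{transfer}
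Let $r,d,\eps,q$ be as in Proposition~\ref{lower}, with $d$ sufficiently large, and let $K\ge d^2$ be an integer. Then there are a tabular activation function $a$, a triple $(A,f_0,f_1)\in\mathcal K_{d,r}$, a finitely supported probability measure $\nu$, and FNNs $\phi^0,\phi^1$ such that
\begin{enumerate}[label=(\alph*)]
\item $\|f_1(x)\|\le\sqrt d$ and $\|x\|\le(dK/\eps)^C$ on the support of $\nu$;
\item \eqref{data} holds and $\mathcal P(\phi^0)+\mathcal P(\phi^1)+d\le CdK$;
\item every real valued ResNet $\psi$ on $\R^d$ with $\mathscr P(\psi)\le qdK/2$ satisfies
\[
\nu\bigl(|u(1,\cdot)-\mathscr R_a\psi|\ge5\eps\bigr)>\tfrac1{16}.
\]
\end{enumerate}
\end{proposition}

For $K=d^2$ the data networks have $O(d^3)$ parameters, so the lower bound already occurs for data of polynomial size. Since $K$ may be arbitrarily large, an additive term depending on $d$ and $\eps$ in Definition~\ref{rc} would not affect it.

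\begin{proof}
The proof has five steps.
\begin{enumerate}[label=\roman*)]
\item We combine independent copies of the hard equation.
\item We encode their data in random tables.
\item We construct the data networks.
\item We show that a fixed program is likely to fail on a given copy.
\item We pass to all ResNets simultaneously.
\end{enumerate}

\textbf{Step i).} Let $f^{(1)},\dots,f^{(J)}$ be independent copies of the data in Proposition~\ref{lower}, where $J$ will be chosen in Step v). On $\R^{d-1}\times\R$ put
\[
f(x,t)=\sum_{j\le J}\varrho(t/d^2-8j)\,f^{(j)}(x),
\]
with no drift and no noise in the coordinate $t$. We regard $f=(f_0,f_1)$ as a map into $\R^{d+1}$. The summands have disjoint supports. By \eqref{reg}, the derivatives of $f_0$ and $f_1$ of orders $1,\dots,r$ are at most $\frac12+C/d\le1$. Also $f=f\circ\clip_R$ with $R=8(J+1)d^2$. Let $\nu$ be uniform on the points $x_j=(0,8jd^2)$. Then $u(1,x_j)$ is the value at $(1,0)$ of the solution with data $f^{(j)}$.

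\textbf{Step ii).} Let $\delta=\eps^2/(8d)$ and $m=4d+1$. Identify the vectors $s\in\Z^{d+1}$ with $\|s\|_\infty\le d/\delta+1$ with distinct elements of a prime field $\mathbb F_{\mathfrak p}$, where $\mathfrak p>m$ and $\log\mathfrak p\le Cd\log(d/\eps)$. Define $h\in(0,1)$ by
\begin{equation}\label{h}
q\,\mathfrak p^q\,(d+1)\,\frac{2h\sqrt d}\delta=\frac1{12}.
\end{equation}
On $\R^d$ take $m$ \emph{coarse} grids of mesh $h$ and $m$ \emph{fine} grids of mesh $h/(8m)$. We use only the fine cubes which meet $[-R,R]^d$ and the coarse cubes which contain their centers. The encoding has three levels, and all new random choices are independent.

\emph{Secrets.} Let $U_1,\dots,U_J$ be uniform on $[0,1)$. A coarse cube $Q$ with center $z=(x,t)$ belongs to copy $j$ if $|t/d^2-8j|\le3$. Its secret is then $\lfloor f(z)/\delta+U_j\rfloor$, taken coordinatewise. Let $\pi_Q$ be uniformly distributed among the polynomials over $\mathbb F_{\mathfrak p}$ of degree at most $d$ whose value at $0$ is this secret. Any $d$ of the values $\pi_Q(1),\dots,\pi_Q(m)$ are independent and uniform, whatever the secret \cite{Sh}. For every other coarse cube we have $f(z)=0$. Its secret is $0$ and $\pi_Q$ is the corresponding constant.

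\emph{Words.} Consider a cube of fine grid $i$. Let $Q_1,\dots,Q_m$ be the cubes of the $m$ coarse grids which contain its center. Its word is the integer in $[0,\mathfrak p^m)$ with digits $\pi_{Q_1}(i),\dots,\pi_{Q_m}(i)$ in base $\mathfrak p$. It belongs to copy $j$ if one of the $Q_l$ does. This happens for at most one $j$.

\emph{Pieces.} Split each word into $K$ pieces in $\{0,\dots,\mathfrak p^m-1\}$ whose sum equals the word modulo $\mathfrak p^m$. The splitting is uniformly random if the word belongs to a copy, and deterministic otherwise. In the first case any $K-1$ pieces are independent and uniform.

For each fine grid we obtain $K$ tables of pieces, indexed by its cubes. We put these into $a$, together with the deterministic tables used in Step iii). All tables have deterministic positions. The collections consisting of $f^{(j)}$ and the pieces belonging to copy $j$ are independent for different $j$.

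\textbf{Step iii).} On input $x$, the data networks first replace $x$ by $\clip_R(x)$ and compute the $m$ fine addresses of Lemma~\ref{addr}. At address $i$ they read the $K$ tables of grid $i$. They pass the sum of the results through a table for reduction modulo $\mathfrak p^m$. This costs $O(md+mK)$ parameters and gives a vector $\mathbf t\in[0,\mathfrak p^m]^m$. For all but at most $d$ indices $i$, the entry $t_i$ is the word of the cube of fine grid $i$ which contains $x$.

For $l\le m$ and a possible secret $s$, let $\mathcal V_{l,s}$ be the set of all $\mathbf t$ with the following property. There is a polynomial $\pi$ of degree at most $d$ with $\pi(0)=s$ such that, for at least $m-d$ indices $i$, the entry $t_i$ is an integer in $[0,\mathfrak p^m)$ with $l$-th digit $\pi(i)$. Suppose that $\mathbf t\in\mathcal V_{l,s}$, $\mathbf t'\in\mathcal V_{l,s'}$ and $\|\mathbf t-\mathbf t'\|_\infty<1$. Then the two polynomials agree at $m-2d>d$ points, and so $s=s'$. Hence the map which equals $s$ on $\mathcal V_{l,s}$ is well defined and $\mathfrak p^m$-Lipschitz for the maximum norms. Extend it coordinatewise to $\R^m$, keeping its bound and its Lipschitz constant. Let $g$ be the coordinatewise median of these $m$ extensions. The map $g$ is deterministic.

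If $x$ is safe for coarse grid $l$, then the centers of all fine cubes containing $x$ lie in the same cube of that grid as $x$. So $\mathbf t\in\mathcal V_{l,s}$ for the secret $s$ of this cube, and $\|s-f(x)/\delta\|_\infty\le1+h\sqrt d/\delta\le2$. This holds for at least $m-d>m/2$ values of $l$. Hence $\|g(\mathbf t)-f(x)/\delta\|_\infty\le2$.

We apply Lemma~\ref{tab} to $g$ and multiply the result by $\delta$. With $O(d^3)$ further parameters we obtain FNNs which approximate each coordinate of $f$ within $4\delta$ on $\R^d$. This proves (b) for every outcome of the random choices. Adding up the lengths of the tables and using \eqref{h}, we see that $a$ has size at most a deterministic number $D$ with
\begin{equation}\label{D}
\log D\le(d/\eps)^C\log(JK).
\end{equation}

\textbf{Step iv).} Let $P=\lfloor qdK/2\rfloor$. Fix a program of length $P$, an input $j\le J$, and all random objects of the copies other than $j$. We claim that the output fails for $u(1,x_j)$ with probability at least $\frac14$.

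Each evaluation of $a$ in \eqref{prog} requires at most two table entries. So the program adaptively reads at most $qdK$ pieces. We generate those of copy $j$ only when they are read. A new piece is a fresh uniform variable unless it is the last unread piece of its word, in which case the word is needed. Thus at most $qd$ words are needed. Likewise, for a cube $Q$ of copy $j$, a new digit $\pi_Q(i)$ is a fresh uniform variable until $d$ values of $\pi_Q$ are known. After that the secret of $Q$ is needed. If every needed secret is computed from its definition, this procedure reproduces the joint law of $f^{(j)}$ and the output.

We modify the procedure as follows. When the secret of $Q$ is needed and $Q$ meets a coarse cube at whose center $f$ has already been evaluated, we reuse the secret of that cube. Otherwise we evaluate $f$ at the center of $Q$, which takes one evaluation of $f^{(j)}$. The evaluated cubes are pairwise disjoint. Each of them contains the centers of at least $d+1$ fine cubes whose words were needed. Hence the modified procedure is an algorithm with at most $q$ evaluations. By Proposition~\ref{lower} it fails with probability at least $\frac13$.

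The two procedures agree unless $\lfloor f/\delta+U_j\rfloor$ is non-constant within maximum distance $h$ of an evaluation point. Fix the fresh uniform variables. Each evaluation point is then determined by the secrets obtained before it. So all possible evaluation points lie in a set of at most $q\mathfrak p^q$ points which depends neither on $f^{(j)}$ nor on $U_j$. Near each such point, every coordinate of $f/\delta$ oscillates by at most $2h\sqrt d/\delta$. Since $U_j$ is uniform, \eqref{h} shows that the procedures differ with probability at most $\frac1{12}$. This proves the claim.

\textbf{Step v).} Fix a program, and let $\mathfrak f$ be the random fraction of inputs $j\le J$ on which it fails. Let $L\in\N$ satisfy $(2P+1)L\le J/2$. Run the program on independent uniform inputs $j_1,\dots,j_L$. After each run, expose completely the copy indexed by the input and all copies from which a piece was read.

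Before every run, at most $J/2$ copies are exposed. Given the history, the others are still independent and have their original laws. By Step iv), the next run therefore fails with conditional probability at least $\frac18$. It follows that $\E(1-\mathfrak f)^L\le(7/8)^L$, and so
\[
\PP\bigl(\mathfrak f\le\tfrac1{16}\bigr)\le(14/15)^L.
\]
Let $\mathcal C$ be the set from Lemma~\ref{net}. Take $L=\lceil CP^3\log(JD)\rceil$ with $C$ so large that $|\mathcal C|(14/15)^L<1$. By \eqref{D}, the condition $(2P+1)L\le J/2$ can be met with $J\le(dK/\eps)^C$, which gives (a). There is then an outcome for which every program in $\mathcal C$ has $\mathfrak f>\frac1{16}$. Failure depends on the output only through its sign, so Lemma~\ref{net} gives (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bounds we apply Proposition~\ref{upper} with $\kappa=1$, $p=2$, $\Lambda=\sqrt d$, a sufficiently large $R$, and $\eps/C$ in place of $\eps$. Taking $\Phi_i=f_i$ and a point mass $\nu$ bounds $\mathfrak N_r$. To bound $\mathfrak R_r$, take $\Phi_i=\mathcal R_a\phi^i$, which is allowed because $\eps^2\le\eps/C$. Some realization of $\mathcal U$ has $L^2(\nu)$-error at most $\eps$, and Lemma~\ref{sum} turns it into a ResNet.

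By Proposition~\ref{lower}, with one dummy coordinate added, every algorithm with $q$ evaluations has mean square error at least $(5\eps)^2/3$ on average over the data. Hence $\mathfrak N_r>q$. By Proposition~\ref{transfer}, $\mathfrak R_r\ge(qdK/2)/(CdK)\ge cq$.

In both constructions $\Sigma$ is an orthogonal projection. Replacing it by $\Sigma+\delta(\mathrm I-\Sigma)$ with $\delta=c\eps/\sqrt d$ makes $A$ positive definite. By Gronwall's inequality this changes $u(1,\cdot)$ by at most $\eps$. Errors of size $5\eps$ become errors of size at least $4\eps$, which still suffices in both arguments.
\end{proof}

\section{Conclusion}\label{sConc}

We have determined, up to logarithms and jointly in $d$ and $\eps$, the complexity of Kolmogorov PDEs with constant diffusion and nonlinear drift. For randomized algorithms and for ResNets alike it is $\sqrt d\,\eps^{-2}$. The construction of \cite{BS}, which averages Euler type ResNets, therefore becomes optimal once it uses random evaluation times and several levels. No other architecture gives a better bound for all activation functions, apart from logarithms, because Lemma~\ref{net} uses only the number of neurons. Dimension-free bounds on finitely many derivatives of the data do not help either.

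The result has two limits of scope. First, the activation function in Proposition~\ref{transfer} depends on $d$ and $\eps$. The proposition shows optimality among bounds which are uniform in the activation function, as the bound in \cite{BS} is. It makes no claim about a particular choice such as the rectifier. Second, the diffusion matrices in our lower bounds have small eigenvalues, as permitted in \cite{BS,JSW}. Theorem~\ref{main} does not determine the complexity of the uniformly elliptic subclass. It would also be interesting to know whether access to gradients of the data changes the exponent of $d$, and which logarithmic factors are really present.

\end{document}
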